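# Fair PCA Has No Closed Form Without Its Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Fair PCA for two groups can be computed exactly by finitely many eigendecompositions, as ordinary PCA can. We show that it cannot. When $n\ge3$ features are reduced to $d$ dimensions, an exact method must, on almost every input, solve an eigenvalue problem of order at least $d(n-d)\binom nd$, and this order suffices. The bound holds even if arithmetic, elementary functions and smaller eigenvalue problems are free. With one extra dimension the obstruction disappears: $\lceil\log_2(n-d)\rceil+8$ eigendecompositions of order at most $n$ give both groups the same loss, no larger than the $d$-dimensional optimum, on every input.

## 1 Introduction

Principal component analysis (PCA) can represent one population much more accurately than another. Samadi et al. [2018] documented this on face and credit data and proposed *Fair PCA*. Each group is charged the amount by which its reconstruction error exceeds that of its own best $d$-dimensional subspace, and the larger charge is minimized. For two groups, their algorithm matches the $d$-dimensional optimum in $d+1$ dimensions. It solves a semidefinite program (SDP), which they approximate to accuracy $\epsilon$ with $O(1/\epsilon^2)$ ordinary PCAs.

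They also remark, without proof, that the problem seems to lack a closed form. Later work removed the extra dimension and improved the running time, but these methods reach the optimum only in the limit. One could still hope for a formula. The trust-region subproblem, for example, was long solved by iteration, yet reduces to one eigenvalue problem of twice its size [Adachi et al., 2017].

We determine exactly how large an eigenvalue problem Fair PCA requires. The answer is

$$D=d(n-d)\binom nd .$$

**Summary of our results.** For all $n\ge3$ and $1\le d<n$ we prove the following.

- A program restricted to eigenvalue problems of order less than $D$ finds the optimum only on a set of inputs of measure zero, however long it runs. Order $D$ suffices for almost every input (Theorem 4.1).
- With one extra dimension, the guarantee of Samadi et al. can be met exactly with $\lceil\log_2(n-d)\rceil+8$ eigendecompositions. The count does not depend on eigengaps, scale or accuracy (Theorem 5.1).
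- Without it, there are integer instances on which accuracy $\epsilon$ takes $\Theta(\log\log(1/\epsilon))$ algebraic steps (Theorem 5.3).

At the size of their face experiments ($n=1764$, $d=20$), an exact 20-dimensional solution needs a matrix of order above $10^{50}$. A 21-dimensional solution that is at least as good needs 19 eigendecompositions. Section 6 gives four points in $\mathbb R^3$ whose optimal loss cannot be written in radicals.

## 2 Related work

The closest work concerns algorithms for two groups. Tantipongpipat et al. [2019] proved that the SDP has an optimal solution of rank $d$. Their running time is polynomial in $\log(1/\epsilon)$, which is consistent with our bounds on exact computation. Shen et al. [2025] located the optimum on the boundary of a joint numerical range and reduced the problem to a search over one weight. Our Lemma 4.4 is the generic case of their characterization. Xu et al. [2026] also describe the optimum as a reweighted PCA with implicitly defined weights. The NP-hardness results of Tantipongpipat et al. and of Song et al. [2024] need many groups. We know of no earlier lower bound for two.

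A second line of work measures optimization problems by their algebraic degree. Nie et al. [2010] treat generic SDPs, whereas the Fair PCA program is highly structured. For $d=1$, our degree $n(n-1)$ is the classical degree of the curve of Kippenhahn [1951]. Friedman and Hoşten [2025] show that ordinary PCA has degree $\binom nd$. A large degree is therefore no obstacle to a solution by one eigendecomposition, and we must determine the Galois group as well.

Several of our tools are borrowed. Galois-theoretic lower bounds for optimization go back to Bajaj [1988], and our model extends the root computation trees of Bannister et al. [2015]. Our treatment of elementary functions is Liouville's classical argument; see Khovanskii [2014]. The Riemann surface in Lemma 4.3 is a standard spectral cover [Donagi, 1995]. Renegar [1987] proved $\log\log(1/\epsilon)$ bounds for finding polynomial roots by arithmetic. The main external result we use is the strengthening of Harris's uniform position principle by Pirola and Schlesinger [2005].

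## 3 Notation and closed forms

Let $A,B\succeq0$ be the $n\times n$ second-moment matrices of the two groups, and write $\langle M,N\rangle=\operatorname{Tr}(M^TN)$. All projections are orthogonal. A *top projection* of a symmetric matrix $M$ projects onto eigenvectors of its largest eigenvalues, and it maximizes $\langle M,\cdot\rangle$ among projections of its rank. Let $h(M)$ be the sum of the $d$ largest eigenvalues of $M$, and put $\alpha=h(A)$, $\beta=h(B)$.

If the data are reconstructed by a symmetric matrix $W$, the average losses are

$$\ell_A(W)=\alpha-\langle A,2W-W^2\rangle,\qquad \ell_B(W)=\beta-\langle B,2W-W^2\rangle .$$

For a projection $P$ we have $2P-P^2=P$. The losses are nonnegative at rank $d$ and may be negative at rank $d+1$. By Lemmas 4.6 and 4.7 of Samadi et al., the Fair PCA optimum is

$$\mathrm{OPT}(A,B)=\min_{P\text{ a projection of rank }d}\ \max\{\ell_A(P),\ell_B(P)\}.$$

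**Definition 3.1 ($m$-program).** An $m$-program is a deterministic program on real numbers with finitely many real constants. Each step does one of the following:

1. It performs an arithmetic operation or branches on a sign.
2. It takes the coefficients of a nonzero real polynomial of degree at most $m$, and returns the real and imaginary parts of its distinct roots in lexicographic order.
3. It applies $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$.

An undefined operation stops the program without output. The number of steps is unrestricted. The program *solves* $(A,B)$ if it halts on this input with output $\mathrm{OPT}(A,B)$.

Such a program can take real radicals of any order. It can compute eigendecompositions, singular value decompositions (SVDs) and generalized eigenvalues of matrices of order at most $m$. If $m\ge n$, a program that finds an optimal projection can also output OPT, so our lower bounds apply to finding the projection.

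## 4 The lower bound

**Theorem 4.1.** *Let $n\ge3$ and $1\le d<n$.*

*(a) If $m<D$, the positive definite pairs solved by any one $m$-program form a set of Lebesgue measure zero.*

*(b) Some $D$-program finds an optimal projection for almost every pair, in a number of steps bounded in terms of $n$.*

The idea is to rescale one group and follow $\mathrm{OPT}(A,tB)$ as a function of $t$. This function satisfies an equation of degree $D$ with full symmetric Galois group, and no allowed step can make that equation factor. We first state the building blocks. The lemmas of this section are proved in Appendix B.

Let $\Delta(x,y)$ be the discriminant in $\lambda$ of $\det(\lambda I-xA-yB)$, a form of degree $n(n-1)$. Call a pair of real symmetric matrices *regular* if $\Delta$ is nonzero and has no repeated factor over $\mathbb C$. Regularity depends only on the span of $A$ and $B$.

**Lemma 4.2.** *The regular pairs form a nonempty Zariski-open set. For a regular pair, $xA+yB$ has distinct eigenvalues for all real $(x,y)\neq(0,0)$.*

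For a regular pair and real $x$, let $P(x)$ be the top rank-$d$ projection of $xA+B$. The tradeoff between the groups is described by

$$u(x)=\langle A,P(x)\rangle,\qquad v(x)=\langle B,P(x)\rangle .$$

**Lemma 4.3.** *For a regular pair, the Zariski closure of $\{(u(x),v(x)):x\in\mathbb R\}$ in $\mathbb C^2$ is an irreducible curve $\Gamma$ of degree exactly $D$. The point $(\alpha,\beta)$ is not on $\Gamma$.*

Let $F$ be the irreducible polynomial defining $\Gamma$. For a point $(a,b)\notin\Gamma$, set

$$G_{a,b}(t,Z)=t^D\,F(a-Z,\ b-Z/t).$$

This polynomial has degree $D$ in $Z$. Its roots give the intersections of $\Gamma$ with a line through $(a,b)$ whose slope is $1/t$.

**Lemma 4.4.** *For a regular pair and $t>0$, some $P(x)$ with $x>0$ is optimal for $(A,tB)$ and has equal losses. Hence $G_{\alpha,\beta}(t,\mathrm{OPT}(A,tB))=0$.*

Call $(a,b)\notin\Gamma$ *uniform* if the Galois group of $G_{a,b}$ over $\mathbb C(t)$ is the symmetric group $\mathrm{Sym}(D)$. This Galois group is the monodromy group of the projection of $\Gamma$ from $(a,b)$.

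**Fact 4.5** (Pirola and Schlesinger [2005], Theorem 1.1 for plane curves). *For an irreducible, possibly singular, complex plane curve of degree at least two, all but finitely many points off the curve are uniform.*

The point $(\alpha,\beta)$ is determined by the same data as the curve, so we must check that it avoids the exceptions. Call a regular pair *hard* if $(\alpha,\beta)$ is uniform.

**Lemma 4.6.** *Let $L$ be the real span of a regular pair. There are finitely many rays in $L$ such that every basis $(A,B)$ of $L$ with $A$ outside these rays is hard.*

The last lemma lists field extensions that preserve the alternating group $\mathrm{Alt}(D)$. Note that $D\ge n(n-1)\ge6$.

**Lemma 4.7.** *Let $G$ be a polynomial of degree $D\ge5$ over a field $K$ of characteristic zero, with Galois group containing $\mathrm{Alt}(D)$. Let $K'/K$ be a simple transcendental extension, a finite abelian extension, or a Galois extension of degree at most $(D-1)!$. Then the Galois group of $G$ over $K'$ contains $\mathrm{Alt}(D)$.*

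**Proposition 4.8.** *Let $(A,B)$ be regular, let $(a,b)$ be uniform, and let $m<D$. An $m$-program run on $(A,tB)$ outputs a root of $G_{a,b}(t,\cdot)$ for only countably many $t>0$.*

The constants of the program may depend on $A$ and $B$. So even unlimited preprocessing of a hard pair does not help once one group is rescaled. Access to the individual data points does not help either, since they can be stored as constants and multiplied by $\sqrt t$.

**Proof.** Write $G=G_{a,b}$.

**Step 1: the computation is piecewise analytic.** Call an open interval *$T$-smooth* if, as $t$ ranges over it, the first $T$ steps execute the same instructions and produce real-analytic functions of $t$. For each root step we also require the degree and the number of distinct roots to be constant. We claim that $T$-smooth intervals cover all but countably many $t>0$.

This is clear for $T=0$. Assume it for $T$, and choose countably many $T$-smooth intervals with the same union. On each of them, a computed value either vanishes identically or has isolated zeros. Its sign is therefore locally constant off a discrete set. This proves the claim when the next step has type 1 or 3.

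In a step of type 2, the degree and the number of distinct roots are determined by the vanishing of finitely many polynomials in the coefficients. So they too are locally constant off a discrete set. There the multiplicities are locally constant, and a root of multiplicity $r$ is analytic because it is a simple root of the $(r-1)$st derivative. The order of the roots is locally constant off a further countable set. The claim follows.

It now suffices to consider one $T$-smooth interval on which the program halts with output $f(t)$, and to show that $G(t,f(t))$ is not identically zero. Its zeros are then isolated, and a countable union over $T$ and the intervals finishes the proof.

**Step 2: the Galois group survives every step.** Fix a point of the interval and work in the field of meromorphic germs there. We build subfields

$$\mathbb C(t)=K_0\subseteq K_1\subseteq\dots\subseteq K_T,$$

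each closed under $d/dt$, such that $K_j$ contains the values produced by the first $j$ steps. We check that Lemma 4.7 applies to each extension.

A step of type 1 needs no extension. For a step of type 2, adjoin all the roots. The result is a splitting field of degree at most $m!\le(D-1)!$. It contains the real and imaginary parts of the roots, since the conjugate of a root is a root. It is closed under differentiation because it is algebraic over $K_{j-1}$.

For a step of type 3 applied to $g\in K_{j-1}$, adjoin the appropriate $w\in\{e^g,e^{ig},\log g,\arctan g\}$. Then $w'$ or $w'/w$ lies in $K_{j-1}$, so the new field is closed under differentiation. If $w$ is transcendental over $K_{j-1}$, the lemma applies. Otherwise differentiate its minimal equation $w^r+c_1w^{r-1}+\dots+c_r=0$.

- If $w'\in K_{j-1}$, the differentiated equation has degree below $r$, so its coefficients vanish. In particular $rw'+c_1'=0$. Thus $rw+c_1$ is constant and $w\in K_{j-1}$.
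- If $w'=\theta w$ with $\theta\in K_{j-1}$, the differentiated equation is $r\theta$ times the minimal one, so $c_r'=r\theta c_r$. Here $c_r\ne0$, so $w^r/c_r$ is constant. Thus $w^r\in K_{j-1}$ and the extension is cyclic.

The Galois group of $G$ over $K_T$ therefore contains $\mathrm{Alt}(D)$, and $G$ has no root in $K_T$. Since $f\in K_T$, we are done. $\square$

**Proof of Theorem 4.1.** (a) Let $S$ be the set of positive definite pairs that the program solves. It is a Borel set, because each step is a Borel map and OPT is continuous. Let $g\in GL_2(\mathbb R)$ act on pairs by taking linear combinations.

Fix a regular pair $(A_0,B_0)$ and write $(A,B)=g\cdot(A_0,B_0)$. By Lemma 4.6, this pair is hard unless the first row of $g$ lies on one of finitely many rays. Fix any other first row, and the direction of the second row. By Lemma 4.4 and Proposition 4.8, only countably many lengths of the second row give a pair in $S$. Hence $\{g:g\cdot(A_0,B_0)\in S\}$ is null.

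Almost every pair is regular, so Tonelli's theorem gives a $g$ for which $g^{-1}S$ is null. As $g$ acts by an invertible linear map, $S$ is null.

(b) Let $(A,B)$ be regular, and compute the eigenvalues of both matrices. Those of $B$ are distinct. So the Taylor coefficients at $x=0$ of the eigenvalues of $xA+B$ follow from the characteristic polynomial by arithmetic. By identity (2) in Appendix B, so do those of $u$ and $v$.

The proof of Lemma 4.3 realizes $u$ and $v$ on a compact connected Riemann surface, with at most simple poles at $D$ points and no other poles. A polynomial in $u,v$ of degree at most $D$ thus has at most $D^2$ zeros there, unless it is a multiple of $F$. Requiring a zero of order $D^2+1$ at $x=0$ is therefore a linear system that determines $F$ up to scale.

The polynomial $F(\alpha-Z,\beta-Z)$ is nonzero by Lemma 4.3, and OPT is one of its real roots. Let $\tilde A,\tilde B$ be the $d$th additive compounds of $A,B$. These are symmetric matrices of order $\binom nd\le D$, and the eigenvalues of $x\tilde A+\tilde B$ are the sums of $d$ eigenvalues of $xA+B$. For each real root $z$, find the real roots $x$ of

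$$\det\big((x(\alpha-z)+\beta-z)I-x\tilde A-\tilde B\big).$$

This polynomial is nonzero, since otherwise a branch of $h(xA+B)$ would be affine and $u$ would be constant. For $z=\mathrm{OPT}$, its roots include the $x$ of Lemma 4.4. Compute $P(x)$ for all candidates and return the best. $\square$

The argument also covers the min-max error of Song et al. [2024] and the max-min variance of Tantipongpipat et al. [2019]. Up to sign, both minimize $\max\{a-\langle A,P\rangle,\ b-\langle B,P\rangle\}$ with $(a,b)=\kappa(\operatorname{Tr}A,\operatorname{Tr}B)$, where $\kappa=1$ and $\kappa=0$ respectively.

**Corollary 4.9.** *Fix either objective and an $m$-program with $m<D$. Among the positive definite pairs for which neither group's own PCA is optimal, the program outputs the optimal value only on a null set.*

**Proof.** Let $(A,B)$ be regular, and suppose neither group's PCA is optimal for $(A,tB)$. Then each group has the strictly smaller cost at its own PCA. The proof of Lemma 4.4 shows that the optimal value $z$ satisfies $F(a-z,b-z/t)=0$.

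Passing to $(A+cI,B+c'I)$ preserves regularity. It translates $\Gamma$ by $d(c,c')$ and $(a,b)$ by $\kappa n(c,c')$. Since $\kappa n\ne d$, the point is off the curve and uniform for almost every $(c,c')$. Now apply Proposition 4.8 and Tonelli's theorem as above, using the affine maps $(A,B)\mapsto(A+cI,\ t(B+c'I))$. $\square$

## 5 Algorithm and analysis

We now show that one extra dimension makes finitely many PCAs sufficient. The algorithm starts with a standard search over the weight given to each group. The point of the analysis is that the search can stop after a number of rounds independent of the data, because one more direction repays the remaining error.

**Theorem 5.1.** *For all $A,B\succeq0$, Algorithm 1 returns a matrix $W$ of rank at most $d+1$ with*
$$\ell_A(W)=\ell_B(W)\le\mathrm{OPT}(A,B).$$
*It uses at most $\lceil\log_2(n-d)\rceil+8$ eigendecompositions or SVDs of order at most $n$, and $O(n^3\log n)$ further arithmetic operations, comparisons and square roots.*

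We move between subspaces along their principal vectors [Björck and Golub, 1973].

**Lemma 5.2.** *Let $P,Q$ be projections of the same rank. One SVD gives a continuous path of projections from $P$ to $Q$ with the following properties.*

*(i) Along the path, $\langle M,\cdot\rangle$ is nonincreasing if $P$ is a top projection of $M$, and nondecreasing if $Q$ is.*

*(ii) If an affine function is nonnegative at $P$ and nonpositive at $Q$, one of its zeros on the path can be found by solving a quadratic equation.*

**Proof.** An SVD gives orthonormal bases $(e_i)$ and $(f_i)$ of the two ranges with $e_i^Tf_j=0$ for $i\ne j$ and $e_i^Tf_i\ge0$. The spaces $\operatorname{span}(e_i,f_i)$ are mutually orthogonal. Rotate $e_1$ to $f_1$, then $e_2$ to $f_2$, and so on.

If $e_i\neq f_i$, the moving vector is $e_i\cos\phi+y_i\sin\phi$, where $y_i\in\ker P$ is a unit vector and $\phi$ increases within $[0,\pi/2]$. If $P$ is a top projection of $M$, then $e_i^TMy_i=0$ and $e_i^TMe_i\ge y_i^TMy_i$. So $\langle M,\cdot\rangle$ is nonincreasing. Reversing the path gives the statement for $Q$.

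For (ii), choose a rotation whose endpoints bracket zero, and write its moving vector as the normalization of $(1-s)e_i+sf_i$. Clearing the denominator leaves an equation of degree at most two in $s$. $\square$

Write $\gamma=\ell_A-\ell_B$.

> **Algorithm 1: Fair PCA with finitely many PCAs**
>
> 1. Eigendecompose $A$ and $B$. Let $P$ and $Q$ be top rank-$d$ projections of $B$ and $A$ respectively. Set $p=0$ and $q=1$.
> 2. Repeat $T=\lceil\log_2(n-d)\rceil+2$ times: put $r=(p+q)/2$ and find a top rank-$d$ projection $R$ of $rA+(1-r)B$. If $\gamma(R)\ge0$, set $(p,P)=(r,R)$. Otherwise set $(q,Q)=(r,R)$.
> 3. Find $R$ with $\gamma(R)=0$ on the path from $P$ to $Q$.
> 4. Find top unit eigenvectors $a,b$ of the compressions of $A,B$ to $\ker R$, signed so that $a^Tb\ge0$. Put $y=(a+b)/\|a+b\|$ and $\Pi=R+yy^T$.
> 5. Exchange the groups if necessary so that $\gamma(\Pi)\ge0$. Let $Q_d$ and $Q_{d+1}=Q_d+ww^T$ be top projections of $A$ of ranks $d$ and $d+1$.
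> 6. If $\gamma(Q_{d+1})\le0$, return a zero of $\gamma$ on the path from $\Pi$ to $Q_{d+1}$. Otherwise solve $(1-s)\gamma(Q_d)+s\gamma(Q_{d+1})=0$ and return $Q_d+(1-\sqrt{1-s})\,ww^T$.

The square-root shrinkage in line 6 is taken from Samadi et al.

**Proof of Theorem 5.1.** Put $L_r=r\ell_A+(1-r)\ell_B$ and $\delta=\frac1{2(n-d)}$. Throughout line 2,

$$\gamma(P)\ge0\ge\gamma(Q),\qquad L_p(P)\le\mathrm{OPT},\qquad L_q(Q)\le\mathrm{OPT}.$$

The last two inequalities hold because $P$ minimizes $L_p$ and $Q$ minimizes $L_q$ among projections of rank $d$.

**Step 1: $R$ is within a factor $1+\delta$ of optimal.** After the first round, $p\ge\frac12$ or $q\le\frac12$. In the first case, $L_p(P)=\ell_B(P)+p\gamma(P)$ gives $\gamma(P)\le2\,\mathrm{OPT}$. In the second, $L_q(Q)=\ell_A(Q)+(1-q)|\gamma(Q)|$ gives $|\gamma(Q)|\le2\,\mathrm{OPT}$.

Let $z$ be the common loss of $R$ in line 3. By Lemma 5.2,

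$$z=L_p(R)\le L_p(Q)=L_q(Q)+(q-p)|\gamma(Q)|,$$
$$z=L_q(R)\le L_q(P)=L_p(P)+(q-p)\gamma(P).$$

Since $q-p=2^{-T}$, we get $z\le(1+2^{1-T})\mathrm{OPT}\le(1+\delta)\mathrm{OPT}$.

**Step 2: one direction repays this factor.** The compression of $A$ to $\ker R$ is positive semidefinite, and its trace is $\operatorname{Tr}A-\langle A,R\rangle\ge z$. Its top eigenvalue is therefore at least $z/(n-d)$. Also $(y^Ta)^2=(1+a^Tb)/2\ge\frac12$. Hence $y^TAy\ge\delta z$, and likewise $y^TBy\ge\delta z$. Both losses of $\Pi$ are at most

$$(1-\delta)z\le(1-\delta^2)\mathrm{OPT}\le\mathrm{OPT}.$$

**Step 3: the losses are equalized.** In the first case of line 6, $\ell_A$ is nonincreasing along the path. The common loss is then at most $\ell_A(\Pi)\le\mathrm{OPT}$.

In the second case, $\gamma(Q_d)=-\ell_B(Q_d)\le0$, so $s\in[0,1)$. The output satisfies $2W-W^2=(1-s)Q_d+sQ_{d+1}$. Thus $\gamma(W)=0$ and $\ell_A(W)=-s\,w^TAw\le0\le\mathrm{OPT}$.

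Lines 1, 2, 3, 4 and 6 use at most $2$, $T$, $1$, $2$ and $1$ decompositions, with $O(n^3)$ other operations for each. $\square$

**Runtime without the extra dimension.** At rank $d$, the work must grow with the accuracy. The next theorem, proved in Appendix A, gives the rate. Call a program *algebraic* if its constants are rational and it has no steps of type 3.

**Theorem 5.3.** *For all $n\ge3$ and $1\le d<n$ there are positive definite integer matrices $A,B$ with the following properties.*

*(a) Over the field generated by the eigenvalues of $A$ and $B$, the minimal polynomial of OPT has degree $D$ and Galois group $\mathrm{Sym}(D)$.*

*(b) For every algebraic $m$-program with $m<D$ there is a constant $c$ such that any rank-$d$ projection it computes from $(A,B)$ within $T\ge1$ steps has objective at least $\mathrm{OPT}+\exp(-c^T)$. So accuracy $\epsilon$ needs $\Omega(\log\log(1/\epsilon))$ steps.*

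*(c) Some algebraic $n$-program reaches accuracy $\epsilon$ on this instance in $O(\log\log(1/\epsilon))$ steps.*

The constants may depend on the instance, and the step count includes arithmetic.

## 6 A four-point example

Let the groups be $\{(2,0,0),(0,1,0)\}$ and $\{(1,1,0),(0,1,1)\}$, and let $d=1$. Adding the negatives of the points centers the data without changing the instance. Ordinary PCA in $\mathbb R^3$ is solvable by Cardano's formula.

**Proposition 6.1.** *For these groups, $\eta=1-\mathrm{OPT}$ is a root of*
$$f(\eta)=79\eta^5+105\eta^4+19\eta^3-44\eta^2-16\eta+1,$$
*whose Galois group over $\mathbb Q$ is $\mathrm{Sym}(5)$. Hence $\mathrm{OPT}\approx0.394$ cannot be written in radicals.*

**Proof.** Here $\alpha=2$ and $\beta=3/2$. On unit vectors, $2((1-q)\ell_A+q\ell_B)$ is the quadratic form of

$$N(q)=\begin{pmatrix}2q&-q&0\\-q&3-2q&-q\\0&-q&4-2q\end{pmatrix}.$$

The least eigenvalue is simple, vanishes at $q=0$ and $q=1$, and is positive in between. At its maximum the derivative vanishes, so the eigenvector has equal losses and the eigenvalue is $2\,\mathrm{OPT}$. Thus $\det(N(q)-2\,\mathrm{OPT}\cdot I)$ has a multiple root in $q$. With $r=2q-2$, this determinant is

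$$r^3+(1-3\eta)r^2-4\eta(\eta+1)r+8\eta^3-4\eta^2-4\eta,$$

and its discriminant is $16\eta f(\eta)$. The direction $(1,1,0)$ shows that $\mathrm{OPT}\le3/4$. So $\eta\ne0$ and $f(\eta)=0$.

Modulo 5 we have $f\equiv-(\eta+1)(\eta^4-\eta^3+2\eta^2+2\eta-1)$, and the quartic is irreducible. Modulo 7, $f$ has no root. So $f$ is irreducible over $\mathbb Q$, and its Galois group contains a 4-cycle. Modulo 2 we have $f\equiv(\eta+1)^2(\eta^3+\eta^2+1)$, so by Hensel's lemma $f$ has an irreducible cubic factor over $\mathbb Q_2$. The group therefore has order divisible by $3\cdot4\cdot5$ and contains an odd permutation. It must be $\mathrm{Sym}(5)$. $\square$

## 7 Future work

For three or more groups the SDP need not be tight, and we do not know the analogue of $D$. For two groups, can the count in Theorem 5.1 be reduced to an absolute constant with only $O(n^3)$ other operations? Can the $\log\log(1/\epsilon)$ rate be achieved on all instances with a constant polynomial in $n$?

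## References

- S. Adachi, S. Iwata, Y. Nakatsukasa, A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.* 27, 2017.
- C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3, 1988.
- M. Bannister, W. Devanny, D. Eppstein, M. Goodrich. The Galois complexity of graph drawing. *J. Graph Algorithms Appl.* 19, 2015.
- Å. Björck, G. Golub. Numerical methods for computing angles between linear subspaces. *Math. Comp.* 27, 1973.
- E. Bombieri, W. Gubler. *Heights in Diophantine Geometry.* Cambridge University Press, 2006.
- R. Donagi. Spectral covers. *MSRI Publications* 28, 1995.
- H. Friedman, S. Hoşten. Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective. arXiv:2505.15969, 2025.
- A. Khovanskii. *Topological Galois Theory.* Springer, 2014.
- R. Kippenhahn. Über den Wertevorrat einer Matrix. *Math. Nachr.* 6, 1951.
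- J. Nie, K. Ranestad, B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.* 122, 2010.
- G. P. Pirola, E. Schlesinger. Monodromy of projective curves. *J. Algebraic Geom.* 14, 2005. arXiv:math/0312375.
- J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* 3, 1987.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.
- J.-P. Serre. *Topics in Galois Theory.* Jones and Bartlett, 1992.
- J. Shen, A. Davis, D. Lu, Z. Bai. Hidden convexity of fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299, 2025.
- Z. Song, A. Vakilian, D. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
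- C. Xu, Y. Yang, A. Wood. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.

## Appendix A. Accuracy without the extra dimension

**Proof of Theorem 5.3.** (a) Lemma 4.2 gives a rational, positive definite, regular pair. By Lemma 4.6, adding a suitable positive rational multiple of $B$ to $A$ makes it hard. Let $K$ be the number field generated by the eigenvalues of $A$ and $B$.

The construction in Theorem 4.1(b) gives $F$ with coefficients in $K$. So $G=G_{\alpha,\beta}$ lies in $K[t,Z]$. Its Galois group over $K(t)$ contains the one over $\mathbb C(t)$, and is therefore $\mathrm{Sym}(D)$.

By Hilbert's irreducibility theorem [Serre, 1992, Chapter 3], there are infinitely many positive integers $t_0$ for which $G(t_0,Z)$ has the same degree and Galois group over $K$. Replace $B$ by $t_0B$ and apply Lemma 4.4. Multiplying both matrices by a common denominator only multiplies OPT by an integer.

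(b) The values computed in $T$ steps lie in a field $K_T$ obtained from $K(i)$ by at most $T$ splitting-field extensions, each of degree at most $m!$. By Lemma 4.7, $\mathrm{OPT}\notin K_T$. The objective of the computed projection lies in $K_T$. Its excess $\xi$ over OPT is therefore a positive algebraic number of degree $O((m!)^T)$.

We use standard properties of the absolute logarithmic height $\mathrm{ht}$ [Bombieri and Gubler, 2006, Chapter 1]:

- The sum, difference, product or quotient of $x$ and $y$ has height at most $\mathrm{ht}(x)+\mathrm{ht}(y)+\log2$.
- A root of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of its coefficients.
- A nonzero algebraic number satisfies Liouville's inequality, $|\xi|\ge\exp(-\deg(\xi)\,\mathrm{ht}(\xi))$.

By the first two properties, one plus the largest height computed so far grows by at most a constant factor per step. So $\deg(\xi)\,\mathrm{ht}(\xi)\le c^T$ for some $c$. The third property gives the claim.

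(c) By Lemma 4.4, an optimum is $P(x^*)$, where $x^*>0$ is a root of $\psi(x)=\alpha-u(x)-\beta+v(x)$. By identity (2) below, $\psi'=-(1+x)u'$. Let $(\lambda_i,w_i)$ be the eigenpairs of $xA+B$, in decreasing order. Second-order perturbation theory gives

$$u'(x)=2\sum_{i\le d<j}\frac{(w_i^TAw_j)^2}{\lambda_i-\lambda_j}.\tag{1}$$

If this vanished, the range of $P(x)$ would be invariant under both $A$ and $B$. The characteristic polynomial would then factor, contrary to Step 2 in the proof of Lemma 4.3. So $x^*$ is a simple root.

Newton's method from a sufficiently close rational starting point converges quadratically to $x^*$. By (1), each iteration takes one eigendecomposition and $O(n^3)$ arithmetic operations. The objective of $P(x)$ is Lipschitz near $x^*$, so it converges at the same rate. $\square$

## Appendix B. Proofs

**Proof of Lemma 4.2.** Regularity says that the discriminant of the binary form $\Delta$ is nonzero, which is a Zariski-open condition. Real symmetric matrices have real eigenvalues, so $\Delta\ge0$ on $\mathbb R^2$. A real linear factor of $\Delta$ would thus be repeated. This proves the second statement.

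It remains to exhibit a regular pair. Take $A=\operatorname{diag}(2^i)$ and $B=\operatorname{diag}(4^i)+\epsilon J$, where $J$ is the adjacency matrix of the path $1,2,\dots,n$. For every $\epsilon$, the polynomial $\Delta(x,1)$ has degree $n(n-1)$. At $\epsilon=0$ it has double roots at the $\binom n2$ distinct points $-(2^i+2^j)$, $i<j$.

Center disjoint discs at these points. For small real $\epsilon\ne0$, each disc contains two roots, counted with multiplicity. No root is real, because a real symmetric tridiagonal matrix with nonzero off-diagonal entries has distinct eigenvalues. The two roots in each disc are therefore conjugate and distinct. $\square$

**Proof of Lemma 4.3.** Write $h(x)=h(xA+B)$, which is real-analytic by Lemma 4.2. We have $h(y)\ge y\,u(x)+v(x)$, with equality at $y=x$. Therefore

$$u=h',\qquad v=h-xh',\qquad v'=-xu'.\tag{2}$$

We continue these functions to complex $x$ and count their poles.

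**Step 1: local behavior of the eigenvalues.** The eigenvalues $a_i$ of $A$ are distinct. So near $x=\infty$, the eigenvalues of $xA+B$ have convergent expansions $\lambda_i=a_ix+b_i+O(1/x)$. Also $\Delta(x,1)=\pm\prod_{i\ne j}(\lambda_i-\lambda_j)$ has exactly $n(n-1)$ roots, all simple.

Near such a root $x_0$, the eigenvalues are bounded Puiseux series, which a small loop permutes in cycles. A cycle of length $e$ supplies $e(e-1)$ factors of the product, each vanishing to order at least $1/e$. It thus contributes at least $e-1$ to the order of $\Delta$. If all cycles had length one, that order would be even. Since the order is one, there is exactly one nontrivial cycle. It has length two, and the difference of its members has order exactly $1/2$:

$$\lambda_\pm=\lambda_0\pm cs+O(s^2),\qquad s^2=x-x_0,\quad c\ne0.$$

The other eigenvalues are holomorphic at $x_0$.

**Step 2: the eigenvalues have monodromy group $\mathrm{Sym}(n)$.** Suppose $\det(\lambda I-xA-B)=f_1f_2$, with both factors monic and nonconstant in $\lambda$. The square of their resultant divides $\Delta(x,1)$. This resultant is a product of differences $\lambda_i-\lambda_j$, each growing linearly at infinity, so it is nonconstant. That contradicts regularity.

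The characteristic polynomial is thus irreducible, and the monodromy group is transitive. By Step 1 it is generated by transpositions, so it is $\mathrm{Sym}(n)$.

**Step 3: counting poles.** Let $X$ be the compact Riemann surface over the $x$-sphere whose sheets are the $d$-element subsets $S$ of the eigenvalues. It is connected by Step 2. The sums $h_S=\sum_{i\in S}\lambda_i$ extend $h$ to a meromorphic function on $X$, and (2) extends $u$ and $v$.

The expansions in Step 1 show that $u$ and $v$ are finite over $x=\infty$. They are also finite wherever $h_S$ is holomorphic in $x$. This includes the sheets over a root $x_0$ that contain both or neither of $\lambda_\pm$.

The other sheets over $x_0$ meet in pairs at $\binom{n-2}{d-1}$ points. At each of these, $s$ is a local coordinate and

$$u=\frac c{2s}+O(1),\qquad v=-\frac{x_0c}{2s}+O(1).$$

A general affine combination of $u$ and $v$ therefore has exactly

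$$n(n-1)\binom{n-2}{d-1}=D$$

poles, all simple, and hence $D$ zeros.

**Step 4: the degree.** Since $u$ is nonconstant, the finite values of $(u,v)$ on $X$ form an irreducible affine curve. By analytic continuation this curve is $\Gamma$. By (2), the field $\mathbb C(u,v)$ contains $x=-dv/du=F_u/F_v$, and so also $h=xu+v$.

For every real $x$, the value of $h$ on the top sheet is strictly larger than on any other sheet. The map $(x,h)$ thus has degree one onto its image, so $x$ and $h$ generate the function field of $X$. Hence $X\to\Gamma$ is birational. By Step 3, $\deg\Gamma=D$.

**Step 5: $(\alpha,\beta)\notin\Gamma$.** No rank-$d$ projection is a top projection of both $A$ and $B$. Otherwise $h(x)=\alpha x+\beta$ for $x\ge0$, and $u$ would be constant. The additive compounds give positive semidefinite matrices $\alpha I-\tilde A$ and $\beta I-\tilde B$. Their kernels are spanned by the exterior products of the top $d$ eigenvectors of $A$ and of $B$, so they are distinct lines.

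Suppose $(u,v)=(\alpha,\beta)$ at a point of $X$ lying over $x$. If $x$ is finite, then $x\alpha+\beta$ is an eigenvalue of $x\tilde A+\tilde B$. A complex eigenvector $w$ satisfies

$$x\,w^*(\alpha I-\tilde A)w+w^*(\beta I-\tilde B)w=0.$$

The two Hermitian forms are real and not both zero, so $x$ is real. Thus $x\in\mathbb R\cup\{\infty\}$.

Over such $x$ the eigenvalues are simple. First-order perturbation theory gives $(u,v)=(\langle A,P\rangle,\langle B,P\rangle)$, where $P$ is the real spectral projection of the sheet. Then $P$ is a top projection of both matrices, a contradiction. $\square$

**Proof of Lemma 4.4.** The losses of $P(x)$ in the instance $(A,tB)$ are $\alpha-u(x)$ and $t(\beta-v(x))$. At $x=0$ the second is zero, and as $x\to\infty$ the first tends to zero. In each case the other loss is positive, because $(\alpha,\beta)\notin\Gamma$. So they have a common value $z$ at some $x>0$.

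This $P(x)$ minimizes the combination of the two losses with positive weights $x$ and $1/t$. No projection of rank $d$ can therefore make both smaller than $z$. Hence $z=\mathrm{OPT}(A,tB)$, and $(\alpha-z,\beta-z/t)=(u(x),v(x))\in\Gamma$. $\square$

**Proof of Lemma 4.6.** For nonzero $M\in L$, let $P_M$ be its top rank-$d$ projection, and consider the functional $\langle\cdot,P_M\rangle\in L^*$. By Lemma 4.2, this functional is analytic in $M$ on the connected set $L\setminus\{0\}$. So every open half-plane of $L$ yields the same Zariski closure in $L^*\otimes\mathbb C$. In other words, $\Gamma$ depends only on $L$, and a basis merely supplies coordinates. Uniformity does not depend on coordinates.

For the basis $(A,B)$, the point $(\alpha,\beta)$ is the functional $\varphi$ with $\varphi(A)=h(A)$ and $\varphi(B)=h(B)$. It is off $\Gamma$ by Lemma 4.3.

By Fact 4.5, only finitely many real functionals $\varphi$ off $\Gamma$ fail to be uniform. For each of them, $h-\varphi$ is analytic on the unit circle of $L$. It is not identically zero, since $u$ is nonconstant. It therefore vanishes on finitely many rays. If $A$ avoids all these rays, $(\alpha,\beta)$ is uniform. $\square$

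**Proof of Lemma 4.7.** Let $E$ be the splitting field of $G$ over $K$, inside an algebraic closure of $K'$. The Galois group of $G$ over $K'$ is $H=\operatorname{Gal}(E/E\cap K')$. In the transcendental case $E\cap K'=K$, so the group is unchanged.

In the other cases, $H$ is normal in $\operatorname{Gal}(E/K)$, and $\operatorname{Gal}(E/K)/H$ is a quotient of $\operatorname{Gal}(K'/K)$. Since $D\ge5$, either $H$ contains $\mathrm{Alt}(D)$ or $H$ is trivial. If it were trivial, $\operatorname{Gal}(K'/K)$ would have a nonabelian quotient of order at least $D!/2>(D-1)!$, contrary to the hypothesis. $\square$
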